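# A complexity dichotomy for control of learning in anti-coordination network games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The players of an anti-coordination network game learn by iterated elimination of dominated actions. A planner fixes the actions of as few players as possible, so that everyone decides and no two neighbors both take the preferred action. This is the static control problem of Eksin and Paarporn. We classify its approximability on bounded-degree networks, assuming that no player is indifferent against pure actions. To every finite list of admissible degrees and payoff thresholds we attach an explicit reproduction number $R$ for cascades of decisions. If $R<1$, the optimum OPT can be approximated within a constant factor in polynomial time. If $R=1$, a policy of cost $O(\mathrm{OPT}^2\log(\mathrm{OPT}+2))$ can be found in polynomial time. If $R>1$, approximation within $2^{\log^{1-\varepsilon}n}$ is NP-hard for $n$ players and, unless FPT = W[1], no polynomial-time algorithm has cost bounded by a computable function of OPT. Both sides rest on a rigidity property: on a bounded-degree network, one minimum cut predicts the outcome of every successful policy, up to a number of errors proportional to the number of controlled players. Without a degree bound, approximation within $n^{1-\varepsilon}$ is NP-hard.

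## I. Introduction

Selfish learning in a network often ends in an outcome that is bad for the population. A planner who can dictate the behavior of a few players may hope that learning will carry the effect to the others. This raises two questions. How far can a small intervention propagate? Can a good intervention be computed?

Eksin and Paarporn [1] posed these questions for anti-coordination games, which model social distancing between sick and healthy individuals, among other conflicts. They introduced the problem of minimum player control for maximum anti-coordination (MPCAC) and treated stars, lines and rings. For other networks they gave a feasible policy based on vertex covers and a greedy heuristic that seeks cascades, neither with a general approximation guarantee. Das and Eksin [2] studied a budgeted variant through submodularity in expectation. Qiu et al. [3] studied equilibria and convergence without control. To our knowledge, the approximability of static MPCAC has not been determined.

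More is known for coordination games, where control amounts to target set selection [4]. That problem is hard to approximate even at bounded degree [5] and is closely related to monotone circuit satisfiability [6]. Feige and Kogan [7] developed algorithms for populations with high thresholds, including a bound nearly quadratic in the optimum when every threshold is at least half the degree. Relabeling the actions on one side of a bipartite network turns anti-coordination into coordination [8]. This does not reduce MPCAC to target set selection, because the planner must also choose among exponentially many acceptable outcomes.

In this paper we show that, at bounded degree, the planner has almost no such choice. Every inexpensive successful policy ends near one profile, which can be computed by a minimum cut (Theorem 1). Static MPCAC therefore reduces to a single instance of target set selection at a constant-factor loss (Theorem 2). It also follows that varying the control over time reduces the number of distinct controlled players by at most a constant factor.

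Our main result is a dichotomy for all classes of games defined by finitely many degrees and payoff thresholds (Theorem 3). Unless FPT = W[1], an efficient algorithm whose cost is bounded in terms of the optimum alone exists exactly when $R\le1$. After the reduction, the algorithms use known ideas, chiefly those of [7], [9], [11] (Section VI). The hardness proof embeds monotone circuits into every class with $R>1$, however close $R$ is to one (Section VII). Section VIII specializes the result to the two-type model of [1] and treats unbounded degrees. Throughout, we exclude payoff ties and measure cost by the number of controlled players. We do not study the time-averaged dynamic objective of [1].

## II. Anti-coordination network games and learning dynamics

There are $n$ players on a simple graph $G=(\mathcal N,\mathcal E)$. Player $i$ has neighborhood $\mathcal N_i$, degree $d_i$, action $a_i\in[0,1]$ and utility
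$$u_i=a_i\Big(1-c_i\sum_{j\in\mathcal N_i}a_j\Big),\qquad c_i>0 .$$
We assume that $1/c_i$ is not an integer, and call $k_i=\lfloor1/c_i\rfloor$ the *tolerance* of $i$. In [1], the graph is bipartite with types $\mathcal S_0,\mathcal S_1$, and $c_i$ depends only on the type. We allow individual constants. Put
$$D=\max_i\max\{d_i,\;k_i+1\}.$$
For a set $W$ of players, $N[W]$ denotes $W$ together with its neighbors.

Players follow the local elimination algorithm of [1]. Uncontrolled players are undecided in round 0. In each later round, an uncontrolled player $i$

- plays 1 if at least $d_i-k_i$ neighbors played 0 in the previous round;
- plays 0 if at least $k_i+1$ neighbors played 1 in the previous round;
- is undecided otherwise.

The first two conditions exclude each other.

## III. Maximum anti-coordination problem

A *policy* forces some players to play 0 or 1 in some rounds. Its *footprint* $X$ is the set of players that are ever forced. The policy *succeeds* if in some round every player is decided and the players at 1 form an independent set, which we call the *outcome*.

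A policy is *static* if each player of $X$ is held at one action in all rounds. Under a static policy, the sets of players at 0 and at 1 only grow, by induction on the round. The dynamics therefore stop within $n$ rounds, and success agrees with feasibility in [1].

**Definition 1 (Static MPCAC).** Find a successful static policy with the smallest footprint. We denote its size by OPT.

An instance of *target set selection* is a graph or multigraph $H$ with an integer *need* $t_v$ at each vertex. The *slack* of $v$ is $s_v=\deg_H(v)-t_v$. A set $Y$ of seeds is active in round 0. Any other vertex $v$ becomes active in the round after at least $t_v$ of its edges lead to active vertices. We call $Y$ a *target set* if every vertex becomes active, and write $\mathrm{TS}(H)$ for the smallest size of one.

A *fort* is a nonempty set $F$ in which every vertex $v$ has fewer than $t_v$ edges leaving $F$. No vertex of an unseeded fort can be the first in it to become active. Conversely, the vertices that never become active, if there are any, form a fort. Hence $Y$ is a target set if and only if it meets every fort.

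For an independent set $J$ of $G$, let $H_J$ consist of all players and the edges that meet $J$. Players in $J$ are *leaders* and have need $d_i-k_i$. The other players are *followers* and have need $k_i+1$.

**Lemma 1.** *A set $Y$ is a target set of $H_J$ if and only if the static policy that forces 1 on $Y\cap J$ and 0 on $Y\setminus J$ succeeds with outcome $J$.*

*Proof.* By induction on the round, active leaders play 1 and active followers play 0. This proves one direction. If the policy has outcome $J$, leaders never play 0 and followers never play 1. A second induction then shows that every decided player is active. ∎

Thus $\mathrm{OPT}=\min_J\mathrm{TS}(H_J)$. The next section removes the minimization over $J$.

## IV. Rigidity of the controlled dynamics

For $a\in\{0,1\}^n$ define the potential
$$\Psi(a)=\sum_i(2k_i+1)a_i-2\sum_{\{i,j\}\in\mathcal E}a_ia_j .$$
If $m$ neighbors of $i$ play 1, switching $i$ from 0 to 1 changes $\Psi$ by $2k_i+1-2m$. Hence every switch changes $\Psi$ by at most $2D-1$ in absolute value, and a switch to the best response raises it by at least 1.

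On a bipartite network, substitute $a_j=1-b_j$ for $j\in\mathcal S_1$. Then $-\Psi$ becomes an affine function plus $2\sum a_i(1-b_j)$. A maximizer of $\Psi$ can therefore be found by one minimum cut computation.

Given a policy and a profile $a^*$, say that player $i$ *deviates* if it plays $1-a_i^*$ in some round.

**Theorem 1.** *Let $G$ be bipartite and let $a^*$ be any maximizer of $\Psi$. Under every policy with footprint $X$, static or not, the set $W$ of deviating players satisfies*
$$|W|\le 2D\,|W\cap X| .$$
*On an arbitrary graph, one can compute in polynomial time a profile $a^*$ such that $|W|\le4D|X|$ under every policy.*

*Proof.* Fix $\sigma\in\{0,1\}$. The *$\sigma$-action* of a player is 1 if its type is $\sigma$, and 0 otherwise. Let $W_\sigma$ contain the players that deviate by taking their $\sigma$-action. Starting from $a^*$, switch these players one at a time. Take $W_\sigma\cap X$ first, and then the others in order of their first deviation.

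Consider $i\in W_\sigma\setminus X$. In the round before its first deviation, enough neighbors took their $\sigma$-actions to make the $\sigma$-action of $i$ its best response, whatever the others do. Each of these neighbors either takes its $\sigma$-action in $a^*$ or has already been switched to it. The switch of $i$ therefore raises $\Psi$ by at least 1.

The total change in $\Psi$ cannot be positive, so $|W_\sigma\setminus X|\le(2D-1)|W_\sigma\cap X|$. The sets $W_0$ and $W_1$ partition $W$, which proves the first claim.

For an arbitrary graph, form the bipartite graph on $\mathcal N\times\{0,1\}$ that joins $(i,0)$ to $(j,1)$ whenever $i$ and $j$ are neighbors. Give both copies of $i$ the tolerance and the controls of $i$. Both copies then follow the trajectory of $i$, and the footprint has size $2|X|$. Maximize the potential of this graph and restrict the maximizer to $\mathcal N\times\{0\}$. ∎

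Controls that push against $a^*$ thus have bounded leverage, and long cascades can only run toward $a^*$. The proof is a potential argument of the kind used for contagion and equilibrium selection in [9], [10].

**Example 1.** Let $G$ be bipartite and $d$-regular, with common tolerance $k<d$. Write $\Psi$ as the sum over edges of $\frac{2k+1}{d}(a_i+a_j)-2a_ia_j$. Each term is largest when exactly one end plays 1, so the indicators of $\mathcal S_0$ and $\mathcal S_1$ are both maximizers. Under a successful static policy, each player deviates from exactly one of them. Adding the two bounds gives $\mathrm{OPT}\ge n/(2d)$. On a ring with $k=1$ and $4\mid n$, forcing every fourth player to 0 succeeds [1]. The constant $2D$ is therefore attained.

For $a^*$ as in Theorem 1, define the independent set
$$J^*=\{i:\ a_i^*=1\text{ and }a_j^*=0\text{ for all }j\in\mathcal N_i\}.$$

**Theorem 2.** *On any graph, every successful policy with footprint $X$, static or not, yields a target set of $H_{J^*}$ of size at most $9D^3|X|$. For a static policy this set is computable in polynomial time. In particular,*
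$$\mathrm{OPT}\le\mathrm{TS}(H_{J^*})\le9D^3\,\mathrm{OPT}.$$

*Proof.* Let $Y=X\cup N[N[W]]$. Then $|Y|\le|X|+(1+D^2)\,4D|X|\le9D^3|X|$.

Suppose $j\notin N[W]$. Then $j$ and its neighbors take their $a^*$-actions in the round in which the policy succeeds. If $a_j^*=1$, all neighbors of $j$ must therefore have $a^*$-action 0. So the only action that $j$ ever takes is 1 if $j\in J^*$, and 0 otherwise.

Now let $i\notin Y$. This player is uncontrolled, and the preceding observation applies to $i$ and all its neighbors. If $i\in J^*$, at least $d_i-k_i$ neighbors were decided before $i$ first decided. If $i\notin J^*$, at least $k_i+1$ neighbors in $J^*$ were. Induction on the first decision time shows that $Y$ activates every vertex of $H_{J^*}$. The lower bound on $\mathrm{TS}(H_{J^*})$ is Lemma 1. ∎

Every successful time-varying policy must therefore control at least $\mathrm{OPT}/(9D^3)$ distinct players.

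## V. The dichotomy

Let $\Gamma_0,\Gamma_1$ be finite nonempty sets of integer pairs $(d,k)$ with $d\ge1$ and $k\ge0$. The class $\mathcal G(\Gamma)$ consists of the bipartite games in which every player of type $\sigma$ has $(d_i,k_i)\in\Gamma_\sigma$. From now on $D$ is the maximum of $d$ and $k+1$ over these pairs, and implicit constants depend only on $\Gamma$.

A cascade has one of two *directions*. In direction $\sigma$, type $\sigma$ leads and the other type follows. The admissible pairs give the following *kinds* of vertices.

| Kind | Pair | Need $t$ | Slack $s$ |
|---|---|---|---|
| leader | $(d,k)\in\Gamma_\sigma$ | $d-k$ | $k$ |
| follower | $(d,k)\in\Gamma_{1-\sigma}$ | $k+1$ | $d-k-1$ |

A vertex uses $t$ links in order to decide and can pass its decision along at most $s$ links. The *gain* of a kind is $\max\{s,0\}/t$ if $t\ge1$, and $\infty$ if $t\le0$. With the convention $\infty\cdot0=0$, put
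$$R_\sigma=(\text{largest leader gain})\times(\text{largest follower gain}).$$

A kind or a vertex is a *relay* if $t\ge1$ and $s\ge1$.

**Definition 2.** A direction is *expressive* if its kinds satisfy the following conditions.

- (E1) Some leader kind and some follower kind are relays.
- (E2) Some relay has $t\ge2$.
- (E3) Some relay has $s\ge2$.

The *reproduction number* $R$ is the largest $R_\sigma$ over the expressive directions, and is 0 if there are none.

The three conditions say that a cascade can travel, can be made to wait for two signals, and can branch.

**Theorem 3.** *For every $\Gamma$, static MPCAC on $\mathcal G(\Gamma)$ behaves as follows.*

*(a) If $R<1$, a successful static policy of cost $O(\mathrm{OPT})$ can be found in polynomial time.*

*(b) If $R=1$, one of cost $O(\mathrm{OPT}^2\log(\mathrm{OPT}+2))$ can be found in polynomial time.*

*(c) If $R>1$, it is NP-hard to approximate OPT within $2^{\log^{1-\varepsilon}n}$ for every fixed $\varepsilon\in(0,1)$. Moreover, unless FPT = W[1], there are no computable functions $f,g$ such that a successful static policy of cost at most $g(\mathrm{OPT})$ can be found in time $f(\mathrm{OPT})\,n^{O(1)}$.*

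*When $\Gamma_0=\Gamma_1$, the same statements hold for the class of all graphs, bipartite or not, whose pairs $(d_i,k_i)$ lie in this set.*

## VI. Algorithms for $R\le1$

On a bipartite network, $H_J$ is the disjoint union of two instances $H^0$ and $H^1$. The leaders of $H^\sigma$ are $J\cap\mathcal S_\sigma$, and its followers are $\mathcal S_{1-\sigma}\setminus J$. Each vertex has the need of its kind. It also has the slack of its kind, except that a follower loses one unit for each neighbor in $G$ that is a follower. In particular, a vertex can be a relay only if its kind is one.

### A. Directions that are not expressive

**Lemma 2.** *If direction $\sigma$ is not expressive, a target set of $H^\sigma$ of size at most $(1+D^2)\mathrm{TS}(H^\sigma)$ can be found in polynomial time.*

*Proof.* Let $U$ be the set of vertices that stay inactive when there are no seeds. They all have positive need. Let $Y$ be a minimum target set, so that $Y\subseteq U$, and consider the process started from $Y$. Every vertex of $U\setminus Y$ has a neighbor in $U$ that becomes active strictly earlier, since otherwise it would become active without seeds.

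*Suppose (E1) fails.* Return $U$. Tracing earlier neighbors back from any vertex of $U$ gives a path in $U$ that starts in $Y$ and has strictly increasing activation times. An interior vertex of this path is unseeded and precedes a neighbor, so it is a relay. Two consecutive interior vertices would be a leader relay and a follower relay. The path therefore has length at most two, and $|U|\le(1+D^2)|Y|$.

*Suppose (E2) fails.* All relays have need 1. Call each connected component induced by the relays in $U$ a cluster. Seed one vertex in each cluster, which activates all clusters. Then seed every vertex that remains inactive.

To bound the cost, note that a non-relay in $U\setminus Y$ has slack 0. In the process started from $Y$, it becomes active after all its neighbors. Hence a first active vertex of a cluster either lies in $Y$ or has a neighbor in $Y$. A vertex seeded in our second stage is a non-relay in $U$. If its slack is negative, it lies in $Y$. Otherwise it is adjacent to another non-relay in $U$, and one of the two lies in $Y$. The total cost is at most $|N[Y]|\le(1+D)|Y|$.

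*Suppose (E3) fails.* All vertices of $U$ have slack at most 1. A set $Y'\subseteq U$ is a target set exactly when $U\setminus Y'$ can be ordered so that each $v$ has at most $s_v$ later neighbors. Vertices of negative slack must be seeded. Remove them from $H^\sigma[U]$ and join a new vertex $z$ to all vertices of slack 0.

With $z$ placed last, the condition says that every vertex has at most one later neighbor. Such an order exists exactly when the unseeded vertices and $z$ induce a forest. Give $z$ weight $2n+1$ and all other vertices weight 1, and apply the 2-approximation for minimum-weight feedback vertex set [12]. ∎

### B. Directions that do not amplify

The next lemma is a weighted form of the boundary argument of Morris [9]. Compare also [7].

**Lemma 3.** *Suppose every leader kind in direction $\sigma$ has positive need, and let $Y$ be a target set of $H^\sigma$.*

*(i) If $R_\sigma<1$, then $H^\sigma$ has at most $(1+D^2)|Y|$ followers.*

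*(ii) If $R_\sigma=1$, then $H^\sigma$ has treewidth at most $D^2|Y|$, and at most $(1+D^2)|Y|$ followers have less slack than their kind.*

*Proof.* Let $\alpha$ and $\beta$ be the need and slack of a leader kind of largest gain. Activate the vertices one at a time, seeds first. Give weight $\alpha$ to each edge from an active leader to an inactive follower. Give weight $\beta$ to each edge from an active follower to an inactive leader. The total weight starts at 0 and is never negative.

A seed raises the total by at most $D^2$. An unseeded leader with need $t$ and slack $s$ changes it by at most $s\alpha-t\beta\le0$. An unseeded follower changes it by at most
$$s\beta-t\alpha\le(R_\sigma-1)\,t\alpha .$$
If $R_\sigma<1$, the left side is a negative integer, which proves (i).

If $R_\sigma=1$, then $\alpha,\beta\ge1$ and the total never exceeds $D^2|Y|$. At most $D^2|Y|$ edges therefore leave any initial segment of the activation order. This bounds the cutwidth, and hence the treewidth. An unseeded follower with less slack than its kind lowers the total by at least $\beta$, which proves the last claim. ∎

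The next lemma adapts the method of Aazami and Stilp for power domination [11].

**Lemma 4.** *Given a tree decomposition of $H$ of width $w$, a target set of size at most $(w+1)\mathrm{TS}(H)$ can be found in polynomial time.*

*Proof.* Root the decomposition. For a node $x$, let $B_x$ be its bag and $V_x$ the union of the bags in its subtree. Start with $Y=\emptyset$ and process children before parents. At $x$, add $B_x$ to $Y$ if $V_x\setminus Y$ contains a fort. This can be tested by seeding the complement of $V_x\setminus Y$.

We claim that $V_x\setminus Y$ contains no fort once $x$ is processed. Only the case in which $B_x$ was added needs proof. Each connected component of a fort is a fort, and a connected subset of $V_x\setminus B_x$ lies in $V_y$ for some child $y$. The claim follows by induction. At the root it shows that $Y$ is a target set.

Whenever a bag $B_x$ is added, choose a connected fort $F_x$ that caused the addition. A fort chosen later is connected and avoids $B_x$, so it lies either inside $V_x\setminus B_x$ or outside $V_x$. The claim excludes the first case. The chosen forts are thus disjoint, and there are at most $\mathrm{TS}(H)$ of them. ∎

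*Proof of Theorem 3(a),(b).* Compute $J^*$ and treat $H^0$ and $H^1$ separately. If $\sigma$ is not expressive, use Lemma 2. If $\sigma$ is expressive, its largest follower gain is positive. Since $R_\sigma\le1$, all leader kinds then have positive need, and Lemma 3 applies.

If $R_\sigma<1$, seed all followers. This activates every leader and costs $O(\mathrm{TS}(H^\sigma))$. If $R_\sigma=1$, use Amir's polynomial-time algorithm [13], which finds a decomposition of width $O(w\log(w+2))$ for a graph of treewidth $w$. Then apply Lemma 4.

Lemma 1 turns the union of the two target sets into a policy. Theorem 2 gives $\mathrm{TS}(H^0)+\mathrm{TS}(H^1)=O(\mathrm{OPT})$, and the bounds follow. If $\Gamma_0=\Gamma_1$ and $G$ is not bipartite, the two directions have the same kinds, and the same lemmas apply to $H_{J^*}$ as a whole. ∎

## VII. Hardness for $R>1$

Let $C$ be a circuit with inputs $x_1,\dots,x_\ell$, with AND and OR gates of fan-in two, and with no constants. We may assume that its output is a gate. Let $\mathrm{val}(C)\ge1$ be the least number of true inputs in a satisfying assignment. We use two published results.

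- For every fixed $\varepsilon\in(0,1)$, it is NP-hard to approximate $\mathrm{val}(C)$ within $2^{\log^{1-\varepsilon}|C|}$ [14].
- Unless FPT = W[1], there are no computable $f,g$ such that a satisfying assignment with at most $g(\mathrm{val}(C))$ true inputs can be found in time $f(\mathrm{val}(C))\,|C|^{O(1)}$ [15].

Theorem 3(c) follows from these results and the next proposition. For the first assertion, apply [14] with $\varepsilon/2$ to absorb the constants and the polynomial increase in size.

**Proposition 1.** *Suppose $R>1$. From $C$ one can construct in polynomial time a game in $\mathcal G(\Gamma)$ with $\mathrm{OPT}\le2D^3\,\mathrm{val}(C)$. Every successful static policy for this game, with footprint $X$, yields in polynomial time a satisfying assignment with at most $18D^3|X|$ true inputs.*

One-way gadgets and feedback through copies of a circuit are familiar from reductions to threshold processes [5], [16]. Here every vertex must also have an admissible degree and tolerance, and the planner may aim for any outcome. We meet the first requirement with a self-sustaining reservoir that supplies most of the need of every circuit vertex. We meet the second with Theorem 2.

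*Proof.* Fix an expressive direction $\sigma$ with $R_\sigma>1$. We first build a bipartite multigraph $G'$ of leaders and followers.

**Step 1: the reservoir.** Choose a leader kind and a follower kind of largest gain, with degrees $d$ and $d'$. Let $\alpha=\max\{t,0\}$, where $t$ is the need of this leader kind, and put $\beta=d-\alpha$. Note that $\beta$ is at most the tolerance of the leader kind. Let $\alpha'$ and $\beta'$ be the need and slack of the follower kind. The condition $R_\sigma>1$ gives
$$h:=\beta\beta'-\alpha\alpha'\ge1 .$$

Arrange $T$ layers in a cycle, each with $d'$ leaders and $d$ followers of these kinds. Each leader has $\alpha$ incoming and $\beta$ outgoing half-edges. Each follower has $\alpha'$ incoming and $\beta'$ outgoing half-edges. Join the incoming half-edges of the leaders to outgoing half-edges of followers in the previous layer. Join the incoming half-edges of the followers to outgoing half-edges of leaders in the same layer. Since
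$$d'\beta-d\alpha'=d\beta'-d'\alpha=h,$$
this is possible, and it leaves $hT$ spare half-edges on each side. Seeding the $d$ followers of one layer activates the whole reservoir, however the spare half-edges are used.

**Step 2: wires and junctions.** By (E1) and (E3), choose a leader relay kind and a follower relay kind, at least one with slack at least 2. A *wire vertex* has one of these two kinds. It has $t-1$ edges to the reservoir and $s+1$ *internal* edges.

By (E2), choose a relay kind with $t\ge2$. A *junction* has this kind, with $t-2$ edges to the reservoir and $s+2\ge3$ internal edges. Once the reservoir is active, a wire vertex needs one internal edge to an active vertex, and a junction needs two.

Let $p$ be the internal degree of the wire vertices on the side opposite to the junctions, and let $p'$ be that of the other wire vertices. Both are at least 2 and one is at least 3, so $pp'\ge p+p'+1$.

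For $m\ge1$, take $(p'+1)m$ wire vertices of internal degree $p$ and $pm$ of internal degree $p'$. Reserve $pm$ internal half-edges of the first group as *ports*, leaving at least one unreserved at each vertex. Pair the remaining internal half-edges across the two groups. The resulting multigraph has no isolated vertex and has at least as many edges as vertices, so it contains a cycle. If it is disconnected, exchange the follower ends of an edge on a cycle and an edge in another component. This merges the two components. Repeating the exchange gives a connected *wire* with $pm$ ports and $O(m)$ vertices. When the reservoir is active, any active vertex of a wire activates all of it.

**Step 3: the circuit.** An *arrow* $u\to v$ between two wires is a junction with one internal edge to a port of $v$ and all its other internal edges to ports of $u$.

Create a wire for each input $x_i$. For each $i$, create a copy $C_i$ of the gates of $C$, with a wire for each gate. All copies read the same input wires. Connect them as follows.

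- For an OR gate $z$ with inputs $u,v$, add arrows $u\to z$ and $v\to z$.
- For an AND gate $z$ with inputs $u,v$, add auxiliary wires $u',v'$ and arrows $u\to u'$, $v\to v'$. Add a junction with one internal edge to $u'$, one to $v'$, and the rest to $z$.
- Add an arrow from the output wire of $C_i$ to $x_i$.

Repeat every junction $p$ times. The number of ports required of each wire is then a positive multiple of $p$, so Step 2 supplies the wires. *Block $i$* consists of the wire $x_i$ and all wires of $C_i$, including the auxiliary ones.

**Step 4: assembly.** Take $q=dd'$ disjoint copies of the structure in Step 3. The number of reservoir edges required on each side is a multiple of $q$. Choose the least positive multiple $T$ of $q$ that provides enough spare half-edges, and attach these edges. The number of unused half-edges on each side is again a multiple of $q$. Attach them to new *padding* vertices of the two reservoir kinds, all of whose edges go to the reservoir. This completes $G'$.

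To remove parallel edges, replace each vertex $v$ by copies $(v,z)$ with $z\in\mathbb Z_D$. Replace the $r$-th edge between a leader $u$ and a follower $v$ by the edges joining $(u,z)$ to $(v,z+r)$ for all $z$. Give the leaders type $\sigma$. The result $G$ is simple and lies in $\mathcal G(\Gamma)$. The preimage of a target set of $G'$ is a target set of $G$. The preimage of a fort is a fort, so the projection of a target set of $G$ is a target set of $G'$.

**Step 5: from assignments to policies.** In $G'$, seed the followers of one reservoir layer. In each of the $q$ copies, also seed one vertex of each input wire that is true in an optimal assignment. Every wire that evaluates to true becomes active, including the output of each $C_i$. The feedback arrows then activate all input wires. All remaining wires, junctions and padding vertices follow. Since $H_{\mathcal S_\sigma}=G$, Lemma 1 gives
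$$\mathrm{OPT}\le D\,(d+q\,\mathrm{val}(C))\le2D^3\,\mathrm{val}(C).$$

**Step 6: from target sets to assignments.** Let $Y$ be a target set of $G'$, and consider one of the $q$ copies. Set $x_i$ true if $Y$ meets a wire of block $i$ or a junction adjacent to such a wire. Each junction touches at most two blocks, so at most $2|Y|$ inputs are true.

Suppose this assignment does not satisfy $C$. Give each wire the truth value of its input or gate, and each auxiliary wire the value of its source. Call a wire *dead* if its value is false and it lies in the block of a false input. Some input is false, so dead wires exist.

Every junction adjacent to a dead wire has at most one internal edge to a wire that is not dead. For an arrow this holds whenever its tail is dead, and a dead head implies a dead tail. For feedback arrows, the latter implication uses that $C$ evaluates to false. For the junction of an AND gate, if any of $u',v',z$ is dead, then $z$ and at least one of $u',v'$ are dead.

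Let $F$ consist of the vertices of the dead wires and the junctions adjacent to them. A wire vertex in $F$ has $t-1$ edges leaving $F$. A junction in $F$ has at most $(t-2)+1$. So $F$ is a fort disjoint from $Y$, which is a contradiction.

**Step 7: arbitrary outcomes.** We show that the indicator of $\mathcal S_\sigma$ maximizes $\Psi$ on $G$. Put a flow $\phi=2$ on each edge that uses an outgoing half-edge of a reservoir leader. Put $\phi=1$ on each internal edge and $\phi=0$ on all other edges. Copy these values from $G'$ to $G$.

Each leader $i$ carries total flow at most $2k_i+1$. Indeed, a reservoir leader carries $2\beta\le2k_i$, and a padding leader carries none. A circuit leader carries at most $s+2\le2s+1$, where $s=k_i\ge1$.

Each follower $j$ carries at least $2k_j+1=2t-1$. Reservoir and padding followers carry at least $2t$. A wire vertex carries $2(t-1)+s+1$, and a junction carries $2(t-2)+s+2$, where $s\ge1$.

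For any $a\in\{0,1\}^n$, with $i$ ranging over leaders and $j$ over followers, it follows that
$$\sum_j(2k_j+1)a_j\le\sum_{\{i,j\}\in\mathcal E}\phi_{ij}a_j\le\sum_i(2k_i+1)(1-a_i)+2\sum_{\{i,j\}\in\mathcal E}a_ia_j .$$
The second inequality uses $a_j\le(1-a_i)+a_ia_j$ and $\phi\le2$. Rearranging gives $\Psi(a)\le\sum_i(2k_i+1)$, which is the potential of the indicator of $\mathcal S_\sigma$.

Theorem 2 therefore applies with $J^*=\mathcal S_\sigma$. It turns any successful static policy into a target set of $G$ of size at most $9D^3|X|$. Project this set to $G'$ and apply Step 6. ∎

## VIII. Benchmark classes

### A. Networks of bounded degree and regular networks

Suppose that tolerances depend only on the type, as in [1]. Denote the two values by $\kappa_0,\kappa_1$, the smaller by $k$, and the larger by $K$.

**Corollary 1.** *On bipartite networks of maximum degree at most a fixed $\Delta$, static MPCAC has a polynomial-time constant-factor approximation in each of the cases*
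$$K=0,\qquad K\ge\Delta,\qquad k=K=\Delta-1,\qquad(k,K)=(0,\Delta-1),\qquad(\Delta,k,K)=(3,1,1).$$
*In all other cases, the hardness statements of Theorem 3(c) hold.*

*Proof.* Isolated players need no control, so take $\Gamma_\sigma=\{1,\dots,\Delta\}\times\{\kappa_\sigma\}$. Condition (E1) says that $1\le\kappa_\sigma\le\Delta-1$ and $\kappa_{1-\sigma}\le\Delta-2$. Given (E1), condition (E2) fails exactly for $(\kappa_\sigma,\kappa_{1-\sigma})=(\Delta-1,0)$, and (E3) fails exactly for $(1,\Delta-2)$. The five listed cases are those in which neither direction is expressive. In an expressive direction, a leader of degree 1 has infinite gain, so $R=\infty$. ∎

For example, common tolerances 1 and 2, both simulated in [1], are already hard at maximum degree four.

**Corollary 2.** *Consider bipartite $d$-regular networks with fixed $d>K$. The guarantee of Theorem 3(a) holds if $K=k$, and that of Theorem 3(b) holds if $K=k+1$. If $K\ge k+2$, then Theorem 3(c) applies, except for $(k,K)=(0,d-1)$, where (a) applies.*

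*Proof.* Here
$$R_\sigma=\frac{\kappa_\sigma\,(d-\kappa_{1-\sigma}-1)}{(d-\kappa_\sigma)(\kappa_{1-\sigma}+1)},$$
and the numerator minus the denominator equals $d(\kappa_\sigma-\kappa_{1-\sigma}-1)$. If $K\ge k+2$, the direction led by the more tolerant type satisfies (E1) and (E3). It fails (E2) only in the stated exception. ∎

### B. The reach of a bounded intervention

When no player has a dominant action, the numbers $R_\sigma$ also decide whether a bounded intervention can steer an unbounded population. The next two propositions are proved in the Appendix.

**Proposition 2.** *Suppose $k<d$ for every pair in $\Gamma_0\cup\Gamma_1$, and put $\bar R=\max\{R_0,R_1\}$.*

*(a) If $\bar R<1$, every game in $\mathcal G(\Gamma)$ has $\mathrm{OPT}\ge n/((1+D)(1+D^2))$.*

*(b) If $\bar R\ge1$, the class contains arbitrarily large connected networks with $\mathrm{OPT}\le D^2$.*

*(c) If $\bar R\le1$, an optimal policy can be found in time $f(\mathrm{OPT})\,n$ for a computable $f$.*

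### C. Unbounded degrees

The dichotomy depends on the degree bound, because a few players of high degree can impose very different outcomes.

**Proposition 3.** *For all fixed tolerances $\kappa_0,\kappa_1\ge0$ and every $\varepsilon\in(0,1)$, it is NP-hard to approximate static MPCAC on unrestricted bipartite networks within $n^{1-\varepsilon}$.*

## IX. Conclusion

On bounded-degree networks without payoff ties, the outcome of inexpensive control is essentially determined by a minimum cut. What remains is to choose the players that start the cascade. This can be done with a guarantee independent of the population size when $R\le1$, and it is as hard as minimum monotone circuit satisfiability when $R>1$. We have not optimized the constants, and we do not know whether a constant-factor approximation exists when $R=1$.

## Appendix

### A. Proof of Proposition 2

Let $J$ be the outcome of an optimal policy. By Lemma 1, its footprint is a target set of $H_J$.

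(a) By Lemma 3(i), there are at most $(1+D^2)\mathrm{OPT}$ followers. Every leader is adjacent to a follower, which gives the bound on $n$.

(b) Build the reservoir of Step 1 in a direction with $R_\sigma\ge1$, so that $h\ge0$. Take $T$ to be a large multiple of $dd'$. Attach all spare half-edges to padding vertices and remove parallel edges as in Step 4. The resulting game has $\mathrm{OPT}\le Dd\le D^2$. No player has a dominant action, so each component needs a control. There are thus at most $D^2$ components, and the largest grows with $T$.

(c) Delete all followers of each direction with $R_\sigma<1$. In each direction with $R_\sigma=1$, delete the followers that are adjacent in $G$ to another follower. By Lemma 3, at most $(1+D^2)\mathrm{OPT}$ vertices are deleted. Every remaining edge belongs to some $H^\sigma$ with $R_\sigma=1$. Hence $G$ has treewidth at most $(1+2D^2)\mathrm{OPT}$.

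Label each player by its pair $(d_i,k_i)$. The statement that a set $J'$ is independent and a set $Y$ meets every fort of $H_{J'}$ is a fixed formula of monadic second-order logic. On graphs of treewidth $w$, the size of $Y$ can be minimized subject to such a formula in time $f(w)\,n$ [17], [18]. Lemma 1 completes the proof. ∎

### B. Proof of Proposition 3

We follow the pattern of the reduction for independent domination [19]. Satisfiability remains NP-complete when each clause has only positive or only negative literals [20]. Take such a formula of size $\ell$.

For each variable $x$, create a set $P_x$ of $\kappa_1+1$ players of type 0 and a set $Q_x$ of $\kappa_0+1$ players of type 1. Join these two sets completely. A *cell* is another copy of this complete bipartite graph. Create $M$ cells for each clause. For a positive clause, join the type-1 players of its cells to all of $P_x$ for every variable $x$ in the clause. For a negative clause, join the type-0 players of its cells to the corresponding sets $Q_x$.

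Suppose the formula has a satisfying assignment. Force $P_x$ to the value of $x$ and $Q_x$ to the opposite value. In each cell, the side joined to the variables plays 0, and the other side then plays 1. Thus $\mathrm{OPT}=O(\ell)$.

Suppose the formula is unsatisfiable, and take any successful static policy. Call $x$ true if some player of $P_x$ ends at 1. In that case no player of $Q_x$ ever plays 1. Some clause is violated, and no outside neighbor of its cells ever plays 1. If such a cell contains no controlled player, none of its players can be the first in it to decide: each has no neighbor at 1 and has more undecided neighbors than its tolerance. Thus $\mathrm{OPT}\ge M$.

The game has $n=O(M\ell)$ players. Taking $M=\ell^{\lceil3/\varepsilon\rceil}$ makes the ratio between the two cases exceed $n^{1-\varepsilon}$ for large $\ell$. ∎
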